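# A Sharp Bound on the Efficiency Gain from a Verma Constraint beyond the Mean Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Verma constraint restricts the whole post-fixing distribution of an outcome, while its mean-scale version restricts only a conditional mean. We determine how much more the first can be worth than the second when the target is a causal mean and one vertex is fixed. Suppose that the propensity of that vertex varies by a factor of at most $\Gamma$ across covariate values, and that the conditional maximal correlation between outcome and covariates is at most $\rho<1$. Then the full constraint lowers the asymptotic variance by a factor of at most $(\kappa+1)^2/(4\kappa)$, where $\kappa=\Gamma/(1-\rho^2)$. For every $\Gamma\ge1$ and $0<\rho<1$, this constant is sharp in both the Napkin graph and the extended front-door graph. It is also an exact minimax constant. With discrete covariates and a bounded outcome taking $d$ values, the full gain can be collected uniformly if $d/n\to0$. If $d/n\to\infty$, no estimator has a better worst-case ratio to the efficiency bound than a weighted average of mean-scale estimators, in the limit where the positivity margin tends to zero. In the Napkin simulation design of Nabi, Guo and Liu (2026), enriching the outcome basis gains less than 0.73%, whatever the basis and the outcome mechanism.

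**Keywords:** nested Markov models; Verma constraints; semiparametric efficiency; Kantorovich inequality; minimax lower bounds.

## 1 Introduction

Hidden variables can impose restrictions on an observed law that become conditional independencies only after reweighting. These Verma constraints are part of the nested Markov model of a graph (Richardson et al., 2023), and they can be used to estimate causal effects more precisely.

Liu et al. (2021) used such a restriction to improve estimators under a no-direct-effect assumption. For the extended front-door and Napkin graphs, Guo et al. (2023, 2025) used the invariance of a post-fixing mean to combine several estimators of one effect. Nabi, Guo and Liu (2026), henceforth NGL, described the orthocomplement directions of the full distributional constraint and proposed projecting onto finitely many of them. Phung and Shpitser (2026) treat ordinary independence constraints, and Wei (2026) computes efficient influence functions for finite-state nested Markov models. These papers explain how to calculate an efficiency gain. To our knowledge, none bounds the gain from passing beyond the mean scale.

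NGL examine that gain numerically. They enlarge the outcome basis from $\{Y\}$ to $\{Y,Y^2,Y^3\}$ over 1,296 laws for each graph, and the best improvement they report is about 1.7%. This leaves open whether another basis or another law would give much more, and whether an estimator could collect the difference.

### Contributions and organization

We answer both questions for constraints obtained by fixing one vertex, and for causal means and their contrasts. Write
$$K(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.$$

(i) If the propensity ratio is at most $\Gamma$ and the conditional maximal correlation is at most $\rho<1$, the gain over the mean scale is at most $K\{\Gamma/(1-\rho^2)\}$ (Theorem 1).

(ii) For every $\Gamma\ge1$ and $0<\rho<1$, strictly positive hidden-variable laws on each of the two graphs approach this constant (Theorem 2).

(iii) For these graphs, with discrete covariates and a bounded $d$-valued outcome, the gain is uniformly attainable when $d/n\to0$. When $d/n\to\infty$, the minimax ratio of risk to efficiency bound tends to the same constant as the positivity margin shrinks (Theorem 3). The lower bound covers all estimators, including those with growing or data-driven bases.

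(iv) In NGL's Napkin design the gain is below 0.73% (Corollary 1). The larger values that they tabulate for this gain therefore cannot be exact.

The constant $K$ comes from the Kantorovich and Wielandt inequalities (Horn and Johnson, 2013, Section 7.4). It is the classical bound for least squares with incorrect weights (Tukey, 1948; Bloomfield and Watson, 1975). Our work lies in identifying the condition number that a fixing operation produces and in constructing causal models that exhaust it. The minimax argument hides a nuisance function behind random signs, an idea we take from Ritov and Bickel (1990) and Robins and Ritov (1997).

Section 2 sets out the background and Section 3 states the main results. Section 4 treats several constraints, Section 5 examines the simulation design, and Section 6 concludes. All proofs are in the supplementary materials.

## 2 Review of Essential Concepts

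### 2.1 A review of fixing and Verma constraints

Let the observation $O$ have law $P$. Let $R$ be a fixable vertex with Markov blanket $B$, and let $\tilde p$ be a reference density. The post-fixing law $Q$ is given by
$$\frac{dQ}{dP}=\omega=\frac{\tilde p(R)}{p(R\mid B)}.$$
We study the constraint
$$X\perp\!\!\!\perp Y\mid C\quad\text{under }Q.\tag{1}$$
Throughout, $R$ is a component of $(X,C)$, $Y$ is disjoint from $B$, and $\omega$ is bounded away from zero and infinity. We write $q$ for mass functions under $Q$. Expectations, norms and inner products without a subscript refer to $P$.

The two canonical graphs fit this description as follows.

| Graph | Edges | $R$ | $B$ | $X$ | $C$ |
|---|---|---|---|---|---|
| Napkin | $W\to Z\to A\to Y$, $W\leftrightarrow A$, $W\leftrightarrow Y$ | $Z$ | $W$ | $Z$ | $A$ |
| Extended front-door | $Z\to A\to M\to Y$, $Z\to M$, $A\leftrightarrow Y$, and $W$ a parent of all others | $M$ | $(W,Z,A)$ | $Z$ | $(W,M)$ |

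### 2.2 A review of orthocomplement directions

Let $\mathcal T=\{g(R,B)\in L^2(P):E[g\mid B]=0\}$ be the space of scores for the propensity. Define
$$DG=\omega G-E[\omega G\mid R,B]+E[\omega G\mid B].$$
This is the residual of $\omega G$ after projection onto $\mathcal T$, as in augmented inverse probability weighting (Robins et al., 1994). Along a regular path with score $s$, the score of $Q_t$ is $s$ minus its projection onto $\mathcal T$. Hence, for bounded $G$,
$$\frac{d}{dt}E_{Q_t}[G]\Big|_{t=0}=\langle DG,s\rangle.\tag{2}$$

Put
$$\mathcal E=\{G(X,Y,C)\in L^2(Q):E_Q[G\mid X,C]=0\},\qquad \mathcal H=\{G\in\mathcal E:E_Q[G\mid Y,C]=0\}.$$
For any function $f$, let $f^\circ=f-E_Q[f\mid C]$. Under (1), the projection of $f(X,C)g(Y,C)$ onto $\mathcal H$ is $f^\circ g^\circ$, so these products span a dense subspace of $\mathcal H$. NGL's direction $\chi_{f,g}$ is $D(f^\circ g^\circ)$.

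Fix an outcome feature $h(Y)\in L^2(Q)$. The mean-scale restriction is $E_Q[h(Y)\mid X,C]=E_Q[h(Y)\mid C]$. Its directions form $D\mathcal H_h$, where $\mathcal H_h$ consists of the elements of $\mathcal H$ of the form $f(X,C)h^\circ$.

For a parameter with influence function $\varphi$, we compare
$$V_{\rm mean}=\inf_{G\in\mathcal H_h}\|\varphi+DG\|^2,\qquad V_{\rm full}=\inf_{G\in\mathcal H}\|\varphi+DG\|^2 .$$
Every basis approximation in NGL's Theorem 2 has variance at least $V_{\rm full}$, and their Theorem 1 identifies $V_{\rm full}$ with the efficiency bound. We use that identification only in the following setting, where we prove it directly.

**Proposition 1** (Tangent space with discrete covariates). *Let $L$ collect all variables other than $Y$. Consider the laws satisfying (1) for which $L$ has finitely many values, all of positive probability, and the conditional laws of $Y$ given $L$ are mutually absolutely continuous. The tangent space of this model is the orthocomplement of $D\mathcal H$ in $L^2_0(P)$.*

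A proof is given in Appendix S1.1.

We say that a parameter is of *mean type* if it has an influence function
$$\varphi=D\{c_0(X,C)\,h^\circ\}+\varphi_0,\qquad c_0h^\circ\in\mathcal E,\quad \varphi_0\perp D\mathcal E.\tag{3}$$
All the estimands in NGL's two main examples are of this type, with $h(Y)=Y$.

- For discrete $C$, the mean $E_Q[Y\mid C=c]$ has $c_0=\mathbb I(C=c)/q(c)$ and $\varphi_0=0$. This covers $E[Y(a)]$ in the Napkin graph.
- In the extended front-door graph, $E[Y(a)]$ averages $E_Q[Y\mid W,M]$ with weights determined by $p(m\mid w,z,a)$ and $p(w,z)$. Differentiating these weights gives $\varphi_0\in\mathcal T+L^2(W,Z)$. This is orthogonal to $D\mathcal E$, because $DG\perp\mathcal T$ and $E[DG\mid W,Z]=E_Q[G\mid W,Z]=0$.
- Contrasts of mean-type parameters are of mean type.

## 3 Efficiency beyond the Mean Scale

### 3.1 An upper bound under a single Verma constraint

Two features of the law control the gain. The first is the *propensity ratio*
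$$\Gamma(P)=\sup_{r,b,b'}\frac{p(r\mid b)}{p(r\mid b')}.$$
The second is the *conditional maximal correlation* $\rho(P)$ between $Y$ and $B$ given $(X,C)$ under $Q$. It is the least $\rho\ge0$ such that
$$E_Q\big[\,E_Q[G\mid X,C,B]^2\mid X,C\big]\le\rho^2\,E_Q[G^2\mid X,C]\quad\text{for all }G\in\mathcal E.$$
Write $\bar\omega=E_Q[\omega\mid X,Y,C]$.

**Theorem 1** (Largest gain beyond the mean scale). *Suppose that (1) holds, $\Gamma(P)\le\Gamma$ and $\rho(P)\le\rho<1$. For every parameter of mean type,*
$$V_{\rm full}\le V_{\rm mean}\le K(\kappa)\,V_{\rm full}\tag{4}$$
*with either of the following values of $\kappa$.*

*(a) $\kappa=\Gamma/(1-\rho^2)$.*

*(b) $\kappa=\Gamma'/(1-\Gamma\rho^2)$, provided that $\Gamma\rho^2<1$ and $\alpha\beta\le\bar\omega\le\Gamma'\alpha\beta$ for some $\alpha(X,C)$ and $\beta(Y,C)$ bounded away from zero and infinity.*

*In case (a), set $\alpha=\inf_b\omega(R,b)$. In both cases the mean-scale influence function*
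$$\varphi_*=D(c_*h^\circ)+\varphi_0,\qquad c_*=\frac{E_Q[c_0\mid C]}{\alpha\,E_Q[\alpha^{-1}\mid C]},\tag{5}$$
*has variance at most $K(\kappa)V_{\rm full}$.*

A proof is given in Appendix S1.2.

**Remark 1** (*Size of the bound*). The bound does not involve the dimension of the covariates, the number of basis functions, or higher moments of the outcome. For $\Gamma=2$ and $\rho=0.3$, the gain is below 17%. For $\Gamma=1$ it is at most $\rho^4/\{4(1-\rho^2)\}$.

**Remark 2** (*Indexed estimators*). In the Napkin graph, $E[Y(a)]$ equals $E_Q[Y\mid Z=z,A=a]$ for every $z$. For discrete $Z$, the function (5) is a convex combination of the corresponding influence functions, with weights proportional to $q(z\mid a)/\alpha(z,a)$. Thus (4) also bounds the gain over the optimally weighted indexed estimator of Guo et al. (2025). For $E[Y(a)]$ in the extended front-door graph, (5) need not lie in the indexed class, and (4) concerns the mean-scale estimator only.

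### 3.2 Sharpness in the two canonical graphs

For the rest of this section, $C$ is binary and the target is
$$\psi=E_Q[Y\mid C=1].$$
In the Napkin graph this is $E[Y(A=1)]$, and we give $(W,Z,A)$ state spaces of sizes $(12,3,2)$. In the extended front-door graph we omit $W$, so that $\psi=E[Y(M=1)]$, and give $(Z,A,M)$ state spaces of sizes $(2,6,2)$. We fix $\Gamma\ge1$ and $0<\rho<1$, and put $\kappa=\Gamma/(1-\rho^2)$.

**Theorem 2** (Sharpness). *For either graph and every $K_0<K(\kappa)$, there is a strictly positive law with a six-valued outcome such that*
$$\Gamma(P)\le\Gamma,\qquad\rho(P)\le\rho,\qquad V_{\rm mean}>K_0V_{\rm full}.$$
*The law is generated by a hidden-variable causal model for the graph.*

A proof is given in Appendix S2.2. In particular, the gain is unbounded as $\Gamma\to\infty$ for any fixed $\rho>0$. It is also unbounded as $\rho\to1$, even if $R$ is independent of $B$.

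### 3.3 Minimax limits on collecting the gain

Theorem 2 compares variance bounds at one law. We next ask what an estimator can guarantee over a class of laws. For $d\le\infty$ and $\delta>0$, let $\mathcal P(d,\delta)$ consist of the laws in Proposition 1 such that:

- $Y$ takes at most $d$ values, all in $[-2,2]$, with no limit on their number if $d=\infty$;
- every value of $L$ has probability at least $\delta$, and $\mathrm{Var}_Q(Y\mid C=1)\ge\delta$;
- $\Gamma(P)\le\Gamma$ and $\rho(P)\le\rho$.

For $n$ independent observations, define the minimax relative risk
$$\mathcal R_n(d,\delta)=\inf_{\hat\psi}\ \sup_{P\in\mathcal P(d,\delta)}\frac{n\,E_P\{\hat\psi-\psi(P)\}^2}{V_{\rm full}(P)}.$$

**Theorem 3** (Minimax relative risk). *The following statements hold for either graph.*

*(a) If $d_n/n\to0$, then $\limsup_n\mathcal R_n(d_n,\delta)\le1$ for every $\delta>0$.*

*(b) For every sequence $d_n$ and every $\delta>0$, $\limsup_n\mathcal R_n(d_n,\delta)\le K(\kappa)$. This bound is achieved by a convex combination of the plug-in estimators of $E_Q[Y\mid X=x,C=1]$, with estimated weights.*

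*(c) If $d_n/n\to\infty$, then*
$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\mathcal R_n(d_n,\delta)=K(\kappa).$$
*This remains true if the supremum is restricted to hidden-variable causal models.*

A proof is given in Appendix S2.3.

**Remark 3** (*Interpretation*). Part (c) includes $d_n=\infty$. Without assumptions on how the conditional outcome laws vary with $y$, no enrichment of the basis improves on the worst-case constant in (b). This occurs although every covariate is discrete. The statement concerns uniform performance and does not exclude efficiency at each fixed law.

## 4 Extensions to Multiple Constraints

NGL's sequential example (their Appendix S4.2) has several constraints under one post-fixing law, and they show that its directions must in general be projected jointly. The argument for Theorem 1 also bounds the value of that joint projection.

Suppose that $X_j\perp\!\!\!\perp Y\mid C_j$ under the same $Q$ for $j=1,\dots,J$, where $R\subseteq C\subseteq C_j$. Let $\mathcal H_+$ be the sum of the corresponding spaces $\mathcal H_j$. Let $\mathcal E_+$ be the sum of $\mathcal H_+$ and the square-integrable functions $c(C)h^\circ$.

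**Proposition 2** (Joint projection under a common fixing). *Suppose that $\Gamma(P)\le\Gamma$, and that $\|E_Q[G\mid R,B]\|_Q\le\rho\|G\|_Q$ on $\mathcal E_+$ for some $\rho<1$. Let $\varphi=D\{c_0(C)h^\circ\}+\varphi_0$ with $\varphi_0\perp D\mathcal E_+$. Then*
$$\|\varphi\|^2\le K\Big(\frac{\Gamma}{1-\rho^2}\Big)\inf_{G\in\mathcal H_+}\|\varphi+DG\|^2 .$$

A proof is given in Appendix S1.3. The number of constraints enters only through $\Gamma$ and $\rho$.

## 5 An Illustrative Example

NGL's Napkin simulations (their Appendix S5.2) use independent hidden variables $U_1\sim\mathrm{Uniform}(0,1)$ and $U_2\sim N(0,1)$. The variables $W,Z,A$ are binary, with
$$P(W=1\mid U_1,U_2)=\mathrm{expit}(0.5+U_1+0.5U_2),\qquad P(Z=1\mid W)=\mathrm{expit}(-0.7+W).\tag{6}$$
Their grids vary only the mechanisms $p(a\mid z,u_2)$ and $p(y\mid a,u_1)$.

**Corollary 1** (The Napkin simulation design). *Assume (6), any positive treatment mechanism $p(a\mid z,u_2)$, and any outcome mechanism $p(y\mid a,u_1)$ with $E[Y^2]<\infty$. For $E[Y(0)]$, $E[Y(1)]$ and their difference,*
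$$V_{\rm mean}\le1.0073\,V_{\rm full}.$$
*The same bound holds for an indexed estimator that uses separate weights in the two treatment arms.*

A proof is given in Appendix S3.

The corollary explains why the grid search found so little. It also shows that some tabulated gains for $E[Y(0)]$ are too large to be population values. These are 0.82% for the quadratic basis and 1.71% for the cubic basis (Table S10), and 0.98% over the optimal indexed estimator (Table S8). NGL computed them from 250,000 simulated observations, so sampling error is a likely cause. We have not rerun their code.

For the average treatment effect, NGL report gains of up to 10.6% over an indexed estimator that uses one weight for both arms. By the corollary, allowing each arm its own weight already comes within 0.73% of the full projection.

## 6 Concluding Remarks

For the constraints and targets considered here, $K\{\Gamma/(1-\rho^2)\}$ is the largest factor by which the full Verma constraint can improve on its mean-scale version. In the two canonical graphs it is also the worst-case loss that every estimator must accept when the outcome has many more values than there are observations.

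Our extremal laws involve rare events, and the Napkin example has a three-valued $Z$. We have not determined the sharp constant for a fixed positivity margin or for a binary $Z$ in that graph. The minimax risk when $d$ is proportional to $n$ is also open.

## References

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* 62, 121–128.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Guo, A., Benkeser, D. and Nabi, R. (2023). Flexible nonparametric inference for causal effects under the front-door model. arXiv:2312.10234.

Guo, A., Liu, L., Benkeser, D. and Nabi, R. (2025). Causal inference with the Napkin graph. arXiv:2512.19861.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd edition. Cambridge University Press.

Liu, L., Shahn, Z., Robins, J. M. and Rotnitzky, A. (2021). Efficient estimation of optimal regimes under a no direct effect assumption. *Journal of the American Statistical Association* 116, 224–239.

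Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51, 334–361.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

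Tukey, J. W. (1948). Approximate weights. *Annals of Mathematical Statistics* 19, 91–92.

Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.

---

# Supplementary Materials

## S1 Proofs for the Upper Bounds

### S1.1 Proof of Proposition 1

Take a bounded $G\in\mathcal H$ and a path in the model that is differentiable in quadratic mean. Since $G$ is centered in $x$ and in $y$,
$$E_{Q_t}[G]=\sum_{x,c}q_t(c)\{q_t(x\mid c)-q(x\mid c)\}\int G(x,y,c)\,\{Q_t-Q\}(dy\mid c)=O(t^2).$$
By (2), the score is orthogonal to $DG$. Bounded elements are dense in $\mathcal H$, so the score is orthogonal to $D\mathcal H$.

Conversely, let $s\in L_0^2(P)$ be orthogonal to $D\mathcal H$. Write $s_L=E[s\mid L]$ and $s_Y=s-s_L$. Let $f_l>0$ be the density of $Y$ given $L=l$ with respect to a common measure. Define
$$p_t(l)=p(l)(1+ts_L),\qquad f_{l,t}=f_l(1+ts_Y),\qquad \bar f_t(y\mid x,c)=\sum_lq_t(l\mid x,c)f_{l,t}(y),$$
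where $q_t$ is computed from $p_t$.

Identity (2) holds for this signed path as well. Applying it to the products $f^\circ g^\circ$ shows that the derivative of $\bar f_t$ at $t=0$ does not depend on $x$. Neither does $\bar f_0$. Therefore
$$e_t(y\mid x,c)=\max_{x'}\bar f_t(y\mid x',c)-\bar f_t(y\mid x,c)+\sum_l\max\{-f_{l,t}(y),0\}$$
satisfies $0\le e_t\le t^2F$ for small $t$. Here $F$ is a constant multiple of the integrable function $\sum_lf_l(1+s_Y^2)$.

Take the density of $Y$ given $L=l$ to be proportional to $f_{l,t}+e_t(\cdot\mid x,c)$, where $(x,c)$ are the components of $l$. This function is nonnegative. Its integral is $1+O(t^2)$ and depends on $l$ only through $c$. Also $\bar f_t+e_t$ does not depend on $x$, so (1) holds. Adding $t^2\sum_lf_l$ to $e_t$ makes the densities positive and preserves these properties.

Finally, $t^{-1}\{(1+ts_Y+e_t/f_l)^{1/2}-1\}$ tends pointwise to $s_Y/2$. It is dominated by $|s_Y|+(F/f_l)^{1/2}\in L^2(f_l)$. The path is thus differentiable in quadratic mean with score $s$. ∎

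### S1.2 Proof of Theorem 1

We use the following form of Wielandt's inequality.

**Lemma S1.** *Let $\|\cdot\|_0$ be an inner-product norm on a linear space on which $a\|G\|_0^2\le\|DG\|^2\le\kappa a\|G\|_0^2$, with $a>0$. If $\langle G_*,G\rangle_0=0$, then $\|D(G_*+G)\|^2\ge\|DG_*\|^2/K(\kappa)$.*

*Proof.* We may assume that both elements are nonzero. Let $G_1$ and $G_2$ be multiples of them with $\|DG_1\|=\|DG_2\|=1$ and $r=\langle DG_1,DG_2\rangle\ge0$. Orthogonality gives $\|G_1+G_2\|_0=\|G_1-G_2\|_0$, and hence $2+2r\le\kappa(2-2r)$. It follows that $1-r^2\ge1/K(\kappa)$. The squared distance from $DG_*$ to the line through $DG$ is $(1-r^2)\|DG_*\|^2$. ∎

Let $\alpha_0=\inf_b\omega(R,b)$. This is a function of $(X,C)$, and $\alpha_0\le\omega\le\Gamma\alpha_0$. For $G\in\mathcal E$, put $\bar G=E_Q[G\mid X,C,B]$. This conditional expectation is the same under $P$, since $\omega$ is a function of the conditioning variables.

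The function $DG$ is a projection residual of $\omega G$, and it differs from $\omega G$ by a function of $(R,B)$. Consequently
$$E_Q[\omega(G-\bar G)^2]\le\|DG\|^2\le E_Q[\omega G^2].\tag{S1}$$
By the definition of $\rho(P)$, we have $E_Q[\alpha_0\bar G^2]\le\rho^2E_Q[\alpha_0G^2]$. Hence
$$(1-\rho^2)E_Q[\alpha_0G^2]\le\|DG\|^2\le\Gamma\,E_Q[\alpha_0G^2].\tag{S2}$$

The left side of (S1) also equals $E_Q[\omega G^2]-E_Q[\omega\bar G^2]$, which is at least $(1-\Gamma\rho^2)E_Q[\omega G^2]$. Since $E_Q[\omega G^2]=E_Q[\bar\omega G^2]$, in case (b) we obtain
$$(1-\Gamma\rho^2)E_Q[\alpha\beta G^2]\le\|DG\|^2\le\Gamma'E_Q[\alpha\beta G^2].$$
Thus Lemma S1 applies on $\mathcal E$ with $\|G\|_0^2=E_Q[\alpha\beta G^2]$, where $\alpha=\alpha_0$ and $\beta=1$ in case (a).

Put $G_*=c_*h^\circ$. Since $E_Q[c_*-c_0\mid C]=0$, we have $G_*-c_0h^\circ\in\mathcal H_h$. Therefore
$$V_{\rm mean}\le\|\varphi_*\|^2=\|\varphi_0\|^2+\|DG_*\|^2.$$
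The product $\alpha\beta G_*$ is a function of $(Y,C)$, so $\langle G_*,G\rangle_0=0$ for every $G\in\mathcal H$. By Lemma S1,
$$V_{\rm full}=\|\varphi_0\|^2+\inf_{G\in\mathcal H}\|D(G_*+G)\|^2\ge\|\varphi_0\|^2+\frac{\|DG_*\|^2}{K(\kappa)}\ge\frac{\|\varphi_*\|^2}{K(\kappa)}.$$
The first inequality in (4) holds because $\mathcal H_h\subseteq\mathcal H$. ∎

### S1.3 Proof of Proposition 2

The space $\mathcal E_+$ is closed under multiplication by $\alpha_0^{1/2}$, which is a function of $R$. For $G\in\mathcal E_+$, applying the hypothesis to $\alpha_0^{1/2}G$ gives
$$\|DG\|^2\ge E_Q\big[\alpha_0(G-E_Q[G\mid R,B])^2\big]\ge(1-\rho^2)E_Q[\alpha_0G^2].$$
The upper bound in (S2) is unchanged. Each $G\in\mathcal H_+$ satisfies $E_Q[G\mid Y,C]=0$, while $\alpha_0c_0h^\circ$ is a function of $(Y,C)$. The conclusion follows from Lemma S1 with $G_*=c_0h^\circ$. ∎

## S2 Proofs for the Sharpness and Minimax Results

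In this section $\tilde p$ is uniform. Call a function $F(x,y,c)$ *admissible* if $\sum_xF(x,y,c)=y\,\mathbb I(c=1)$. Define
$$\Psi_F(P)=\sum_{x,c}E_Q[F(x,Y,c)\mid X=x,C=c],\qquad G_F=\frac{F-E_Q[F\mid X,C]}{q(X,C)},\qquad v_P(F)=\|DG_F\|^2.$$
By (2), $DG_F$ is the nonparametric influence function of $\Psi_F$.

Under (1) we have $\Psi_F=\psi$ and $G_F\in G_0+\mathcal H$, where $G_0=\mathbb I(C=1)(Y-\psi)/Q(C=1)$. Conversely, each $G\in G_0+\mathcal H$ equals $G_F$ for the admissible function
$$F=q(x,c)G+\psi\,\mathbb I(c=1)/|\mathcal X|,\tag{S3}$$
where $\mathcal X$ is the state space of $X$. Hence $V_{\rm full}=\inf_Fv_P(F)$.

### S2.1 The extremal laws

The construction splits the informative observations into two groups whose precisions differ by a factor close to $\kappa$. Group membership is encoded in a small perturbation of the outcome. The full constraint can use this encoding and the mean-scale constraint cannot.

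Let $\gamma=(\Gamma-1)/(\Gamma+1)$, and choose $\nu\in(0,\rho^2)$ and $\varepsilon\in(0,\rho^2-\nu)$. Put
$$\lambda_+=\frac{1+\gamma}{1-\nu},\qquad\lambda_-=1-\gamma,\qquad\theta=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.$$
The other parameters are $\eta,\zeta\in(0,1/2)$, $\tau\in[0,1/2)$, an integer $m\ge1$, signs $\xi\in\{\pm1\}^m$, and a real number $t$ with $|t|\le\zeta/4$. We take $\zeta$ small enough that
$$\frac{\nu}{1-\zeta/4}+\varepsilon\le\rho^2.\tag{S4}$$
Generate the following variables, using fresh randomness at each step.

1. Let $N=\pm1$ with probabilities $\varepsilon(1\pm t)/2$, and let $N=0$ otherwise. Let $J$ be uniform on $\{\pm1,\dots,\pm m\}$, and let $U$ be a fair sign.
2. Set $Y_1=N+\tau J/m$ and $S^*=\xi_{|J|}\,\mathrm{sign}(J)$. Let $Y_0$ be an independent variable with the law that $Y_1$ has at $t=0$.
3. If $N=0$, let $S$ be a fair sign. If $N\ne0$, let $S=S^*$ with probability $1-\zeta$, and otherwise let $S$ be a sign with mean $-\theta UtN/\{\zeta(1+tN)\}$.
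4. If $N\neq0$ and $S=U$, let $T'=N$ with probability $\nu/\{1+t(1-\theta)N\}$. In all other cases let $T'=0$.
5. Let $T=T'$ with probability $1-\zeta$, and otherwise let $T$ be uniform on $\{-1,0,1\}$.

The observed variables are defined as follows.

- **Napkin graph.** Set $W=(U,S,T)$. Given $W$, let $Z=z$ with probability $\eta(1+\gamma zS)$ for $z=\pm1$, and let $Z=0$ otherwise. Let $A=\mathbb I(Z=U)$, flipped with probability $\zeta$, and set $Y=Y_A$. The hidden parent of $W$ and $A$ is $U$, and that of $W$ and $Y$ is $(N,J)$.
- **Extended front-door graph.** Set $Z=U$ and $A=(S,T)$. Let $M=1$ with probability $\eta(1+\gamma US)$ and $M=0$ otherwise, and set $Y=Y_M$. The hidden parent of $A$ and $Y$ is $(N,J)$.

Both are hidden-variable models for their graphs, and $\psi=E[Y_1]=\varepsilon t$. Denote the observed law by $P_{\xi,t}$. When $\tau=0$ it does not depend on $m$ or $\xi$. We then write it as $\bar P_t$ and denote its Fisher information by $\bar I_t$.

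**Lemma S2.** *For every $K_0<K(\kappa)$, there are $\nu,\varepsilon,\eta,\zeta$ and positive constants $\tau_0,\delta,\bar V$ such that the following hold for all $m$, all $\xi$ and all $|t|\le\zeta/4$.*

*(i) $P_{\xi,t}\in\mathcal P(6m,\delta)$ for $0\le\tau\le\tau_0$.*

*(ii) $V_{\rm full}(P_{\xi,t})\le\bar V$ for $0<\tau\le\tau_0$.*

*(iii) $\varepsilon^2/\bar I_0>K_0\bar V$.*

*Proof.* The variable $S^*$ is a fair sign independent of $(N,U)$. Given $U$, the law of $(N,S,T')$ is therefore as follows, where $k=\pm1$.

| $N$ | $S$ | $T'$ | Probability |
|---|---|---|---|
| $0$ | each sign | $0$ | $(1-\varepsilon)/2$ |
| $k$ | $U$ | $k$ | $\varepsilon\nu/4$ |
| $k$ | $U$ | $0$ | $\varepsilon\{1-\nu+tk(1-\theta)\}/4$ |
| $k$ | $-U$ | $0$ | $\varepsilon\{1+tk(1+\theta)\}/4$ |

In particular, $S$ is fair given $U$, and the law of $(U,S,T')$ does not depend on $t$.

*Membership in the class.* The noise in steps 3 and 5 and the flip of $A$ make the observed law strictly positive. The probabilities of the values of $L$, and $\mathrm{Var}(Y_1)$, have positive lower bounds that do not involve $m,\xi,t,\tau$. The propensity ratio is $(1+\gamma)/(1-\gamma)=\Gamma$. For the value $M=0$ this uses $\eta<1/2$.

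To bound $\rho(P)$, condition on $U$ and let $g(Y_1)$ have mean zero. Step 4 can be implemented by first tossing an independent coin with success probability $\nu'=\nu/(1-|t|)$ and setting $T'=0$ on failure. Then $(S,T)$ is a randomized function of $S$, the coin, and, on success only, $Y_1$. Hence
$$E\big[E[g\mid S,T]^2\big]\le\nu'E[g^2]+E\big[E[g\mid S]^2\big].$$
Since $S$ is fair, $E[g\mid S]=S\,E[gS]$. Moreover $|E[gS]|\le E[|g|\,\mathbb I(N\ne0)]\le(\varepsilon E[g^2])^{1/2}$. By (S4), the right side of the display is at most $\rho^2E[g^2]$.

Under $Q$, conditioning on $X=x$ and $C=1$ changes the law of $(U,Y_1,S,T)$ only through the marginal law of $U$, and $U$ is independent of $Y_1$. Given $C=0$, the outcome is independent of all other observed variables. Thus $\rho(P)\le\rho$, which proves (i).

*The efficiency bound.* For $\tau>0$, both $N$ and $S^*$ are functions of $Y_1$. Take $F(x,y,1)=\{y+\theta xN(y)S^*(y)\}/2$ for $x=\pm1$, and $F=0$ otherwise. This function is admissible, and in both graphs
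$$\omega G_F=\mathbb I(C=1,X\neq0)\,\frac{Y-\psi+\theta XNS^*}{\eta(1+\gamma XS)}.$$
Let $\Delta=\mathbb I(Z=U)$ in the Napkin graph and $\Delta=M$ in the front-door graph. The function
$$g=(1+\theta)\,T\Big\{\frac{\Delta}{\eta(1+\gamma US)}-1\Big\}$$
belongs to $\mathcal T$. Hence $V_{\rm full}\le v_P(F)\le\|\omega G_F-g\|^2$.

The law of $(L,N,S^*)$ does not involve $m$ or $\xi$, and $|Y_1-N|\le\tau$. So, as $(\zeta,\tau)\to0$, this squared norm converges uniformly in $m,\xi,t$ to its value at $\zeta=\tau=t=0$. At that point $C=\Delta$, and
$$\omega G_F-g=\begin{cases}(1+\theta)T,&T\ne0,\\[1mm] \dfrac{\Delta N(1+\theta US)}{\eta(1+\gamma US)},&T=0.\end{cases}$$
By the table, the limit equals
$$\frac{\varepsilon\nu(1+\theta)^2}{2}+\frac{\varepsilon}{2\eta}\Big\{\frac{(1+\theta)^2}{\lambda_+}+\frac{(1-\theta)^2}{\lambda_-}\Big\}\le\frac{\varepsilon}{\eta}\Big\{\frac{2}{\lambda_++\lambda_-}+2\eta\Big\}.\tag{S5}$$

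*The information at $\tau=0$.* The law $\bar P_t$ is obtained from the tabulated law of $(U,N,S,T')$ by a randomization that does not depend on $t$. Its score at $t=0$ is therefore a conditional expectation of a bounded score that does not depend on $\zeta$. The state space is finite, so $\bar I_0$ converges as $\zeta\to0$ to the information of the experiment with $T=T'$ and $C=\Delta$.

In that experiment, only observations with $C=1$ from the last two rows of the table have nonzero score. Hence
$$\bar I_0\to\frac{\varepsilon\eta}{2}\{\lambda_+(1-\theta)^2+\lambda_-(1+\theta)^2\}=\varepsilon\eta\,\frac{2\lambda_+\lambda_-}{\lambda_++\lambda_-}.\tag{S6}$$

*Choice of constants.* As $\eta\to0$, the limit of $\varepsilon^2/\bar I_0$ divided by the right side of (S5) tends to
$$\frac{(\lambda_++\lambda_-)^2}{4\lambda_+\lambda_-}=K\Big(\frac{\Gamma}{1-\nu}\Big).$$
Choose $\nu$ close enough to $\rho^2$ that this exceeds $K_0$, and choose any permitted $\varepsilon$. Next take $\eta$ small, and take $\bar V$ slightly larger than the right side of (S5). Finally take $\zeta$ and $\tau_0$ small. This gives (ii) and (iii). ∎

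### S2.2 Proof of Theorem 2

Use Lemma S2 with $m=1$ and $t=0$. The quantity $V_{\rm mean}$ is the minimum of a quadratic function of the finitely many coefficients $f(x,c)$ with $E_Q[f\mid C]=0$. This quadratic depends continuously on $\tau$, and by (S2) it is strictly convex at $\tau=0$. Hence $V_{\rm mean}(P_{\xi,0})\to V_{\rm mean}(\bar P_0)$ as $\tau\downarrow0$.

The path $\bar P_t$ satisfies (1), and $d\psi/dt=\varepsilon$ along it. Proposition 1 and the Cauchy–Schwarz inequality give
$$V_{\rm mean}(\bar P_0)\ge V_{\rm full}(\bar P_0)\ge\varepsilon^2/\bar I_0>K_0\bar V.$$
For small $\tau>0$, Lemma S2(ii) now yields $V_{\rm mean}(P_{\xi,0})>K_0V_{\rm full}(P_{\xi,0})$. ∎

### S2.3 Proof of Theorem 3

In the proofs of (a) and (b), "bounded" means bounded by a constant depending only on $\delta$ and $\rho$. Since $G_0\perp\mathcal H$ in $L^2(Q)$, (S2) shows that $V_{\rm full}$ is bounded away from zero on $\mathcal P(\infty,\delta)$.

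*Plug-in estimators.* Let $F$ be admissible and bounded. Then $\Psi_F(P)$ and $v_P(F)$ are rational functions of the finitely many means
$$E[\mathbb I(L=l)F^k],\qquad k=0,1,2.\tag{S7}$$
Their first two derivatives are bounded wherever all $p(l)\ge\delta/2$. The plug-in estimator $\Psi_F(P_n)$, set to zero if some value of $L$ is unobserved, is bounded. A Taylor expansion and Hoeffding's inequality give
$$nE\{\Psi_F(P_n)-\psi\}^2=v_P(F)+o(1),\tag{S8}$$
uniformly in such $F$ and in $P\in\mathcal P(\infty,\delta)$.

Let $\mathcal F$ be a bounded class of admissible functions. Use a pilot sample of size $n_1=o(n)$ to choose $\hat F\in\mathcal F$ minimizing $v_{P_{n_1}}(F)$, with a fixed default if some value of $L$ is unobserved. Compute $\Psi_{\hat F}$ from the remaining observations. Suppose that the expected maximal pilot error in (S7) over $\mathcal F$ tends to zero uniformly in $P$. Conditioning on the pilot sample in (S8) then shows that $n$ times the mean squared error is
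$$\inf_{F\in\mathcal F}v_P(F)+o(1),\quad\text{uniformly in }P.\tag{S9}$$

**Part (b).** Take $\mathcal F=\{a_xy\,\mathbb I(c=1):a_x\ge0,\ \sum_xa_x=1\}$ and $n_1=\lceil\sqrt n\rceil$. The means (S7) involve only the first two moments of $Y$ in each cell, so the pilot condition holds. The function $G_*$ of Theorem 1(a) equals $G_F$ for the weights $a_x\propto q(x\mid1)/\alpha(x,1)$. The infimum in (S9) is therefore at most $K(\kappa)V_{\rm full}$.

**Part (a).** Let $Y$ have finitely many values, and let $G$ minimize $\|DG\|$ over $G_0+\mathcal H$. We first show that $G$ is bounded.

By (S2) and $\|DG\|\le\|DG_0\|$, the moment $E_Q[G^2]$ is bounded. Write $DG=\omega G-g$ with $g\in\mathcal T$. Since $\|g\|\le\|\omega G\|$ and every value of $L$ has probability at least $\delta$, the function $g$ is bounded. Put $\bar g=E_Q[g\mid X,Y,C]$ and $k=\bar\omega G-\bar g$.

For every $H\in\mathcal H$, optimality gives
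$$0=\langle DG,DH\rangle=\langle DG,\omega H\rangle=E_Q[kH].$$
Under (1) this implies $k=E_Q[k\mid X,C]+k_2(Y,C)$ for some function $k_2$. The first term is bounded, because $E_Q[k^2]$ is bounded and $q(x,c)$ is bounded below. Thus
$$G=\frac{k_1+k_2(Y,C)}{\bar\omega},\qquad k_1=\bar g+E_Q[k\mid X,C]\ \text{ bounded}.$$
The condition $E_Q[G\mid Y,C]=G_0$ becomes
$$k_2\,E_Q[1/\bar\omega\mid Y,C]=G_0-E_Q[k_1/\bar\omega\mid Y,C].$$
Hence $k_2$ is bounded, and so is $G$.

By (S3), the infimum defining $V_{\rm full}$ is therefore attained by an admissible $F$ whose supremum norm is at most a constant independent of $d$. Outside the support of $Y$ we set $F=y\,\mathbb I(c=1)/|\mathcal X|$. Let $\mathcal F$ contain all admissible functions obeying this bound, and take $n_1=\lceil\sqrt{nd_n}\rceil$. The expected total variation distance between $P_{n_1}$ and $P$ is $O(\sqrt{d_n/n_1})=o(1)$. The pilot condition holds, and (S9) proves (a).

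**Part (c).** Fix $K_0<K(\kappa)$, take the constants of Lemma S2, and set $\tau=\tau_0$. Choose a finite $m=m_n\le d_n/6$ with $m/n\to\infty$. Draw $\xi$ uniformly from $\{\pm1\}^m$, and then draw $n$ observations from $P_{\xi,t}$.

Let $\bar O_i$ be the $i$th observation with the term involving $\tau$ removed from its outcome. The pairs $(\bar O_i,S_i^*)$ are independent and identically distributed, and $\bar O_i$ has law $\bar P_t$. The collection of these pairs, the indices $|J_i|$, and $\xi$ are mutually independent. Call $i$ *tied* if $|J_i|=|J_{i'}|$ for some $i'\ne i$. The expected number of tied indices is at most $n^2/m$.

Consider a second experiment that reports every $\bar O_i$ and $|J_i|$, and also reports $S_i^*$ for tied $i$. The original sample can be simulated from it without knowing $t$:

- If $C_i=0$, the removed term is independent noise with a known law.
- If $C_i=1$ and $i$ is not tied, then $\mathrm{sign}(J_i)=\xi_{|J_i|}S_i^*$ is an independent fair sign, since $\xi_{|J_i|}$ occurs in no other observation.
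- For tied indices, draw the required coordinates of $\xi$ and multiply by the reported $S_i^*$.

Every estimator in the original experiment therefore gives a randomized estimator in the second one with the same risk, averaged over $\xi$.

On $|t|\le\zeta/4$, the Fisher information of $(\bar O,S^*)$ is at most a constant $c$ that does not depend on $m$. This is because every nonzero probability in steps 1 to 5 has a bounded logarithmic derivative in $t$. The indices $|J_i|$ are ancillary, so the second experiment has information
$$I_{n,t}\le n\bar I_t+cn^2/m.$$

Let $\varpi$ be a smooth density supported in $(-\zeta/4,\zeta/4)$ with $I(\varpi)=\int(\varpi')^2/\varpi<\infty$. The van Trees inequality (Gill and Levit, 1995) states that every estimator of $t$ has Bayes mean squared error at least $\{\int I_{n,t}\varpi(t)\,dt+I(\varpi)\}^{-1}$. Since $\psi=\varepsilon t$, parts (i) and (ii) of Lemma S2 give
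$$\mathcal R_n(d_n,\delta)\ge\frac{\varepsilon^2/\bar V}{\int\bar I_t\,\varpi(t)\,dt+cn/m+I(\varpi)/n}.$$

Let $n\to\infty$, and then let $\varpi$ concentrate at zero. The map $t\mapsto\bar I_t$ is continuous, so Lemma S2(iii) yields $\liminf_n\mathcal R_n(d_n,\delta)>K_0$. The risk $\mathcal R_n(d_n,\delta)$ cannot decrease as $\delta$ decreases, and $K_0<K(\kappa)$ was arbitrary. Together with (b), this proves (c). Every law used is a hidden-variable causal model. ∎

## S3 Proof for the Illustrative Example

We prove Corollary 1 using Theorem 1(b). Under (6), the propensity ratios for $z=1$ and $z=0$ are
$$\Gamma_1=\frac{1+e^{0.7}}{1+e^{-0.3}}<1.732,\qquad\Gamma_0=\frac{1+e^{0.3}}{1+e^{-0.7}}<1.571.$$
Under $Q$, the variable $U_1$ is independent of $(Z,A,U_2)$. Fix $(z,a)$ and put
$$\mu(u)=Q(W=1\mid U_1=u,z,a)=E_Q[\mathrm{expit}(0.5+u+0.5U_2)\mid z,a].$$
Jensen's inequality gives $0\le\mu'\le\mu(1-\mu)$.

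*The correlation.* Given $(z,a)$, the variables $Y$ and $W$ are independent conditionally on $U_1$. Their squared maximal correlation is therefore at most that of $U_1$ and $W$, which is $\mathrm{Var}\{\mu(U_1)\}/\{\bar\mu(1-\bar\mu)\}$ with $\bar\mu=\int_0^1\mu$. The Poincaré inequality on $[0,1]$ gives
$$\mathrm{Var}\{\mu(U_1)\}\le\frac1{\pi^2}\int_0^1(\mu')^2\le\frac1{4\pi^2}\int_0^1\mu(1-\mu)\le\frac{\bar\mu(1-\bar\mu)}{4\pi^2}.$$
Thus $\rho(P)^2<0.0254$ and $\Gamma(P)\rho(P)^2<0.044$.

*The averaged weight.* Write $\omega_w=\tilde p(z)/p(z\mid w)$, and let
$$k_z(u)=E_Q[\omega\mid U_1=u,z,a]=\omega_0(1-\mu)+\omega_1\mu.$$
By the bound on $\mu'$ and the Cauchy–Schwarz inequality,
$$|(\log k_z)'|\le\frac{|\omega_1-\omega_0|}{\omega_0/\mu+\omega_1/(1-\mu)}\le\frac{|\omega_1-\omega_0|}{(\sqrt{\omega_0}+\sqrt{\omega_1})^2}=\frac{\sqrt{\Gamma_z}-1}{\sqrt{\Gamma_z}+1}.$$
This is below $0.1365$ for $z=1$ and below $0.1125$ for $z=0$. For each $a$, the ratio $k_1(u)/k_0(u)$ therefore lies in an interval $[r_ae^{-0.1245},\,r_ae^{0.1245}]$.

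The function $\bar\omega(z,y,a)$ averages $k_z$ over the law of $U_1$ given $(z,y,a)$, and that law does not depend on $z$. Hence $\bar\omega(1,y,a)/\bar\omega(0,y,a)$ lies in the same interval. Set
$$\alpha(1,a)=r_a,\qquad\alpha(0,a)=1,\qquad\beta(y,a)=\min_z\frac{\bar\omega(z,y,a)}{\alpha(z,a)}.$$
Then $\alpha\beta\le\bar\omega\le\Gamma'\alpha\beta$ with $\Gamma'=e^{0.1245}<1.133$.

Theorem 1(b) applies with $\kappa<1.133/0.956<1.186$, and
$$K(1.186)=1+\frac{0.186^2}{4\times1.186}<1.0073.$$
By Remark 2, the influence function (5) is an indexed combination within each treatment arm. This proves the last assertion of the corollary. ∎
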